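\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{Arithmetic Progression Formulas: \\ The Reach of Stable Algorithms at Large Clause Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mitzenmacher introduced random $k$-SAT and $k$-NAE-SAT formulas in which the variables of each clause form an arithmetic progression, as in double hashing, and asked where this restriction matters algorithmically. We show that for large $k$ it matters for maximizing the number of satisfied clauses. We also determine by how much, up to absolute constants, for \emph{stable} algorithms, a class that contains all bounded-round local algorithms. Suppose a random assignment violates $\Delta n$ clauses on average, where $\Delta\ge k^{-1/2}$ is constant; this range includes the satisfiability threshold. On standard random formulas, the best expected improvement on this by a stable algorithm is $\Theta(n\sqrt{\Delta/k}\,\sqrt{\ln k})$. On arithmetic progressions it is $\Theta(n\sqrt{\Delta/k}\,\ln k)$. A linear-time greedy rule attains the larger order, and no pairwise independent way of choosing variables lets a stable algorithm exceed it. Quadratic progressions, which use one more random number per clause, restore the standard order.
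\end{abstract}

\section{Introduction}
\subsection{Arithmetic Progression Formulas}

Double hashing replaces $k$ independent hash values by the terms $a,a+b,\ldots,a+(k-1)b$ of a random progression modulo a prime $n$. For Bloom filters \cite{KM} and balanced allocations \cite{M14}, the replacement leaves the asymptotic performance unchanged. Mitzenmacher \cite{M17} carried the idea to random constraint problems by placing each clause on a random arithmetic progression (AP). He showed that for $k=3$ the second moment bounds of Achlioptas and Moore \cite{AM} survive, and conjectured that the AP and standard models have the same thresholds. He also suggested AP formulas as a way to study the hardness of random $k$-SAT and to test algorithms, and he closed by asking where the AP constraint has a significant algorithmic effect.

We show that the analogy between the two models does not extend to the performance of algorithms, and we bound how far it can fail. For large $k$, a simple greedy rule does better on AP formulas than every stable algorithm does on standard formulas. Our main result is a matching lower bound on the number of clauses that a stable algorithm must violate in the AP model.

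\subsection{Model and Motivation}

The variables are indexed by $\Z_n$, with $n$ prime. A clause consists of a \emph{scope} $(v_0,\ldots,v_{k-1})$ of distinct variables and $k$ independent uniform signs. A formula $F$ is a list of $m=\lfloor rn\rfloor$ independent clauses. We consider three distributions for the scope:
\begin{itemize}
\item \emph{standard}: the $v_i$ are independent and uniform;
\item \emph{AP}, or double hashing: $v_i=a_0+a_1i$;
\item \emph{quadratic}, or triple hashing: $v_i=a_0+a_1i+a_2i^2$.
\end{itemize}
The coefficients are independent and uniform, and in each case we condition on the $v_i$ being distinct. (So we use the variant of \cite{M17} without trivial progressions.) All three distributions are \emph{pairwise uniform}: for $i\ne j$, the pair $(v_i,v_j)$ is uniform among pairs of distinct variables.

A fixed assignment $\sigma\in\{\pm1\}^n$ violates a random clause with probability $p$, where $p=2^{-k}$ for SAT and $p=2^{1-k}$ for NAE-SAT. We measure density by
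$$\Delta=rp.$$
The standard satisfiability thresholds lie at $\Delta=\ln2-o_k(1)$ \cite{AM,AP}. The \emph{gain} of $\sigma$ is $pm$ minus the number of clauses it violates. Throughout, $k$ and $r$ are fixed and $o(\cdot)$ refers to $n\to\infty$. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

\begin{definition}
Let $F'$ be obtained from $F$ by resampling a uniformly chosen clause. An algorithm, possibly randomized, is \emph{stable} if the Hamming distance $d$ between its outputs on $F$ and $F'$, with the same random seed, satisfies $\E[d^2]=o(n)$. We write $\Gamma$ for the supremum, over stable algorithms, of $\limsup_n \E[\mathrm{gain}]/n$.
\end{definition}

There is no restriction on running time. An algorithm is stable if it decides each variable from a neighborhood of bounded radius, even when it uses the names of the variables. Indeed, all degrees are at most $\ln^2n$ except with superpolynomially small probability, and then $d$ is polylogarithmic. This covers any bounded number of rounds of message passing or parallel local search.

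Stability conditions of this kind are the usual setting for hardness results based on the overlap gap property of Gamarnik and Sudan \cite{GS}. Huang and Sellke \cite{HS} found the exact limit of Lipschitz algorithms for even spin glasses. Jones, Marwaha, Sandhu and Shi \cite{JMSS} transferred their obstruction to standard random constraint problems at large density. Bresler and Huang \cite{BH} showed that low-degree polynomials cannot solve standard $k$-SAT beyond $\Delta=O(\ln k/k)$, matching Coja-Oghlan's algorithm \cite{CO} up to a constant factor. None of these results covers AP scopes.

It is also known, from spatial coupling \cite{HMU}, that geometry built into a formula can help an algorithm. There, clauses join only nearby variables. The AP model has no such bias, since every pair of variables is equally likely to share a clause.

\subsection{Result Summary and Some Questions}

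\begin{theorem}\label{thm:main}
There is an absolute constant $k_0$ such that for $k\ge k_0$ and every constant $\Delta\ge k^{-1/2}$, for both SAT and NAE-SAT,
$$
\Gamma=\begin{cases}
\Theta\big(\sqrt{\Delta/k}\,\ln k\big)&\text{in the AP model,}\\[2pt]
\Theta\big(\sqrt{\Delta/k}\,\sqrt{\ln k}\big)&\text{in the standard and quadratic models.}
\end{cases}
$$
Both orders are attained by linear-time algorithms. The upper bounds on $\Gamma$ hold for every $\Delta>0$, and the first holds for every pairwise uniform scope distribution.
\end{theorem}

Thus, up to a constant factor, double hashing is the easiest pairwise uniform model for stable algorithms. Its advantage is not explained by the existence of better assignments: below the threshold, standard formulas are already satisfiable. The standard model is included as the baseline. Its scale $\sqrt{\ln k/k}$ is familiar from the Ising $k$-spin glass (see, e.g., \cite{ZSSJ}), and our contribution is the AP and quadratic cases.

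The advantage does not let stable algorithms find satisfying assignments beyond the usual order of density.

\begin{theorem}\label{thm:search}
There is an absolute constant $C$ such that the following holds for $k\ge k_0$, for SAT and NAE-SAT, and for every pairwise uniform scope distribution. If $\Delta\ge C\ln k/k$, then every stable algorithm violates at least $(\Delta/4-o(1))n$ clauses in expectation.
\end{theorem}

Section 2 gives the algorithm for AP formulas. Section 3 proves the matching bound and Theorem~\ref{thm:search}. Section 4 and the appendix treat the other two models. We leave two questions open.
\begin{enumerate}
\item Our separation is asymptotic in $k$. Does $\Gamma$ already differ between the AP and standard models for $k=3$, at some density?
\item Our upper bounds on $\Gamma$ say nothing about unstable algorithms. Do they extend to low-degree polynomials?
\end{enumerate}

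\section{Greedy Argument for AP Formulas}

\subsection{The Algorithm}

Identify $\Z_n$ with $\{0,\ldots,n-1\}$ and put $v$ in block $\lfloor 2k^2v/n\rfloor$. Say that $v$ \emph{owns} a clause if $v$ is in its scope and all its other variables are in higher blocks. We process the blocks from highest to lowest. Each variable takes the value that violates fewer of the clauses it owns, with ties going to $+1$. This takes linear time and $2k^2$ local rounds, so it is stable.

Let $q_v$ be the probability that $v$ owns a random clause. When $v$ is processed, let $S_v^+$ and $S_v^-$ count the clauses it owns that the values $+1$ and $-1$ would violate, and put $S_v=S_v^+-S_v^-$. The algorithm violates $(S_v^++S_v^--|S_v|)/2$ of these clauses.

Condition on all scopes and on the signs of all clauses not owned by $v$. This determines the values in higher blocks. The clauses owned by $v$ then contribute independently to $S_v$, giving $+1$ with probability $p$ and $-1$ with probability $p$. A clause with no owner is violated with probability $p$, because its signs are never read. Therefore
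$$\E[\mathrm{gain}]=\frac12\sum_v\E|S_v|.$$
Moreover, $S_v$ is distributed as a sum of $m$ independent symmetric variables in $\{0,\pm1\}$. With $\mu_v=2pmq_v$ we have $\E S_v^2=\mu_v$ and $\E S_v^4\le\mu_v+3\mu_v^2$. H\"older's inequality gives
\begin{equation}\label{eq:greedy}
\E[\mathrm{gain}]\ge\frac12\sum_v\frac{\mu_v}{\sqrt{1+3\mu_v}}.
\end{equation}

\subsection{Counting Progressions by Their Smallest Term}

A progression whose difference is close to a rational multiple of $n$ with small denominator falls into a few tight clusters, and so it can miss a long interval. Broder, Charikar, Frieze and Mitzenmacher \cite{BCFM} used this effect to show that linear hashing is not min-wise independent. We need the following form of it.

\begin{lemma}\label{lem:own}
In the AP model, for large $n$ and $n/k\le v\le n/2$, we have $q_v=\Omega(n/(kv^2))$.
\end{lemma}

\begin{proof}
Let $Q=\lfloor n/(2v)\rfloor$, so that $1\le Q\le k/2$. Choose a reduced fraction $\ell/q\in[0,1)$ with $q\le Q$, a position $0\le i_0<q$, and an integer $b$ with
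$$\frac bn=\frac\ell q+\beta,\qquad \frac1{4kQ}\le\beta\le\frac1{2kQ}.$$
Consider the progression with difference $b$ whose term in position $i_0$ is $v$. Its other terms are congruent to $v+n\delta_e$, where
$$\delta_e=\{e\ell/q\}+e\beta,\qquad -q<e<k,\quad e\neq0,$$
and braces denote the fractional part. If $e>0$, then $\delta_e\ge\beta$. If $e<0$, then $q$ does not divide $e\ell$, so $\delta_e\ge1/q-(q-1)\beta\ge\beta$. In both cases
$$\frac vn+\delta_e<\frac1{2Q}+1-\frac1q+\frac1{2Q}\le1.$$
Every other term therefore lies in $[v+\beta n,n)$. Since $\beta\ge1/(2k^2)$, the variable $v$ owns the progression.

Distinct fractions differ by at least $1/Q^2$, so $b$ determines $\ell/q$. Hence distinct choices give distinct progressions. With $\varphi$ denoting Euler's function, the standard estimate $\sum_{q\le Q}q\varphi(q)=\Omega(Q^3)$ yields
$$q_v\ge\frac1{n^2}\Big(\frac n{4kQ}-1\Big)\sum_{q\le Q}q\varphi(q)=\Omega\Big(\frac{Q^2}{kn}\Big).$$
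Finally, $Q\ge n/(4v)$.
\end{proof}

Suppose that $\Delta\ge k^{-1/2}$ and $n/k\le v\le n/k^{3/4}$. Then $\mu_v=\Omega(\Delta n^2/(kv^2))$ and $\Delta n^2/(kv^2)\ge1$. The term for $v$ in \eqref{eq:greedy} is thus $\Omega(\sqrt{\Delta/k}\cdot n/v)$. Summing over this range of $v$ gives the following.

\begin{corollary}
For $k\ge k_0$, $\Delta\ge k^{-1/2}$ and large $n$, the greedy algorithm has expected gain $\Omega(n\sqrt{\Delta/k}\,\ln k)$ on AP formulas, for both SAT and NAE-SAT.
\end{corollary}

\subsection{Remarks on the Result}

The majority rule itself is old. Coppersmith, Gamarnik, Hajiaghayi and Sorkin \cite{CGHS} analyzed it on standard formulas of large density, where it gains $\Theta(n\sqrt{\Delta/k})$. There most clauses are owned by the last $O(n/k)$ variables. In the AP model ownership has a heavy tail, and each of $\Theta(\ln k)$ dyadic ranges of $v$ contributes that much.

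\section{Entropy Argument for Stable Algorithms}

\subsection{Problem Statement}

In this section the scope distribution is any pairwise uniform one, $\Delta>0$ is arbitrary, and $k\ge k_0$. We bound $\Gamma$ from above.

It suffices to treat SAT, because the NAE gain of $\sigma$ is the sum of the SAT gains of $\sigma$ and $-\sigma$. It also suffices to treat deterministic algorithms. By Markov's inequality, the stability condition holds uniformly over a set of seeds of probability $1-o(1)$, and the remaining seeds contribute $o(n)$ to the expected gain.

Write $F=(c_1,\ldots,c_m)$, let $(c'_1,\ldots,c'_m)$ be an independent copy, and let $F^{(t)}$ be $F$ with $c_t$ replaced by $c'_t$. Let $\E_t$ denote expectation given $c_1,\ldots,c_t$. For $Y=Y(F)\in\mathbb R^n$ define
$$\kappa(Y)=\Big(\sum_{t=1}^m\E\,\|Y(F)-Y(F^{(t)})\|_1^2\Big)^{1/2}.$$
Stability says that the output $\sigma$ has $\kappa(\sigma)=o(n)$. The function $\kappa$ is a seminorm. It does not increase under coordinatewise 1-Lipschitz maps or, by Jensen's inequality, under $\E_t$.

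\subsection{Adapting the Overlap Gap Argument}

We reveal the clauses in stages and charge the gain of each stage to the entropy of the decisions still open. Running an algorithm on many correlated inputs and taking a first moment goes back to \cite{GS,RV}, and doing so at a sequence of levels is the idea behind the branching overlap gap property \cite{HS}. The obstacle here is the one met in \cite{M17}: the overlap of two assignments does not determine how many progressions they agree on. The first lemma gets around it. For stable functions, pairwise uniformity already makes all $k$ coordinates of a random scope nearly independent.

\begin{lemma}\label{lem:cov}
Let $Y^0,\ldots,Y^{k-1}$ be functions of $F$ with values in $[0,1]^n$ and $\kappa(Y^i)=o(n)$. Then, uniformly in $a$,
$$\Big|\,\E_a\prod_iY^i_{v_i}-\prod_i\E_aY^i_{v_i}\Big|$$
has mean $o(1)$ when averaged over $F$ and over an independent random scope.
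\end{lemma}

\begin{proof}
We use a covariance identity from the proof of the Efron--Stein inequality (compare \cite{Ch}). Let $F^{[t]}$ be $F$ with clauses $a+1,\ldots,t$ replaced by their copies. For real functions $f$ and $g$, their covariance under $\E_a$ is $\E_a[f(F)(g(F)-g(F^{[m]}))]$. Telescope, and exchange $c_t$ with $c_t'$ in the term for $t$. This shows that the covariance equals
$$\frac12\sum_{t>a}\E_a\Big[\big(f(F)-f(F^{(t)})\big)\big(g(F^{[t-1]})-g(F^{[t]})\big)\Big].$$
Take $f=Y^i_{v_i}$ and $g=\prod_{l<i}Y^l_{v_l}$. The absolute change in $g$ is at most the sum of the absolute changes in its factors, so each resulting term involves only a pair $(v_i,v_l)$. Average over this pair and apply Cauchy--Schwarz. The mean absolute covariance is then at most
$$\sum_{l<i}\frac{\kappa(Y^i)\kappa(Y^l)}{2n(n-1)}=o(1).$$
The quantity in the lemma is at most the sum over $i$ of these absolute covariances.
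\end{proof}

Next we bound the gain of one stage. Fix a finite alphabet $\Sigma$. A function $f(c,z)$ of a clause and a labeling $z\in\Sigma^n$ is \emph{local} if it depends on $z$ only through the scope of $c$. If $\nu=(\nu_v)$ is a family of distributions on $\Sigma$, we write $f(c,\nu)$ for the mean of $f(c,z)$ when the $z_v$ are independent with laws $\nu_v$. Entropy $H$ is measured in nats.

\begin{lemma}\label{lem:step}
Let $\nu=\nu(F)$ be such a family, with $\kappa\big((\nu_v(y))_v\big)=o(n)$ for each $y\in\Sigma$. Given $F$, let $Z$ have independent coordinates with laws $\nu_v$. Let $0\le a\le m$, put $\bar\nu=\E_a\nu$, and let $T\in\{\pm1\}^n$ be a function of $c_1,\ldots,c_a$. Let $f$ be local with values in $[0,1]$, fix $\lambda>0$, and put $g(c,z)=e^{-\lambda f(c,z)}$. Then
$$\E\sum_{c\in F}f(c,\nu)\ \ge\ \E\sum_{c\in F}\frac{1-g(c,\bar\nu)}{\lambda}-\frac{H(Z\mid T)}\lambda-o(n).$$
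\end{lemma}

\begin{proof}
Fix $\delta>0$ and an integer $M$. Round each $\bar\nu_v$ to a fixed finite net of distributions, obtaining a family $A$. Since $g\ge e^{-\lambda}$, the net can be chosen independently of $n$ and $M$ so that
\begin{equation}\label{eq:net}
|\ln g(c,A)-\ln g(c,\bar\nu)|\le\delta\qquad\text{for all }c.
\end{equation}
Take copies $(F^1,Z^1),\ldots,(F^M,Z^M)$ of $(F,Z)$ that share the first $a$ clauses and are independent given those clauses. The tuple $W=(A,Z^1,\ldots,Z^M)$ satisfies
$$H(W)\le H(A)+H(T)+M\,H(Z\mid T)\le Kn+M\,H(Z\mid T),$$
where $K$ does not depend on $n$ or $M$.

For a fixed value $w=(\alpha,z^1,\ldots,z^M)$ and $I\subseteq\{1,\ldots,M\}$, set
$$R_{w,I}(c)=\prod_{i\in I}\frac{g(c,z^i)}{g(c,\alpha)},$$
and let $\rho_{w,I}$ be its mean over a random clause. The $M$ formulas are built from independent draws of clauses. Let $I(c)$ be the set of formulas that use the draw $c$, so that $\sum_c|I(c)|=Mm$. By independence, the product over all draws
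$$P_w=\prod_c R_{w,I(c)}(c)/\rho_{w,I(c)}$$
has mean one. If $\pi$ is the law of $W$, Jensen's inequality gives
$$\E\ln\big(\pi(W)P_W\big)\le\ln\E\sum_w\pi(w)P_w=0.$$
That is, $\E\ln P_W\le H(W)$.

We now bound the normalizing factors. Let $c$ be a fresh clause, held fixed inside $\E_a$. Conditional independence of the copies and \eqref{eq:net} give
$$\E\rho_{W,I}\le e^{\delta|I|}\,\E\left[\Big(\frac{\E_a\,g(c,\nu)}{g(c,\bar\nu)}\Big)^{|I|}\right].$$
Expand $g(c,\nu)$ as a sum over the $|\Sigma|^k$ labelings of the scope, and apply Lemma~\ref{lem:cov} to each term. This shows that the ratio above tends to $1$ in probability. It is also at most $e^\lambda$. Hence $\E\ln\rho_{W,I}\le\delta|I|+o(1)$.

Substituting into $\E\ln P_W\le H(W)$ and dividing by $M$, we obtain
$$\E\sum_{c\in F}\big(-\lambda f(c,Z)-\ln g(c,A)\big)\le H(Z\mid T)+Kn/M+\delta m+o(n).$$
By \eqref{eq:net}, $-\ln g(c,A)\ge1-g(c,\bar\nu)-\delta$. Divide by $n$ and let $n\to\infty$, then $M\to\infty$, then $\delta\to0$.
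\end{proof}

\subsection{Chaining the Stages}

Let $\eta(u)=u\ln(e/u)$, which is concave and increases from $0$ to $1$ on $[0,1]$. For a \emph{profile} $s:\Z_n\to[0,1]$, let $\bar s$ be the average of $s(v)$ and let $h(s)$ be the average of $\eta(s(v))$.

\paragraph{The stages.} The algorithm's profile at time $t$ is $s^t(v)=1-\E|\E_t\sigma_v|$. It measures how undecided $v$ still is. It is deterministic, it is nonincreasing in $t$, and $s^m=0$. Also
$$\sum_v\big(s^{t-1}(v)-s^t(v)\big)\le\E\|\E_t\sigma-\E_{t-1}\sigma\|_1\le\kappa(\sigma)=o(n).$$
Since $\eta$ is subadditive and concave, $h(s^t)$ drops by $o(1)$ in each step, uniformly in $t$.

Put $\theta_j=2^{-j}$ and choose $L$ with $\ln k/k\le\theta_L<2\ln k/k$. For $0\le j<L$, let $t_j$ be the first time at which $h(s^t)\le\theta_j$, and let $t_L=m$. Let $j_0$ be the last index with $t_{j_0}=0$. Write $s_j=s^{t_j}$ and $X_j=\E_{t_j}\sigma$. For large $n$,
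\begin{equation}\label{eq:levels}
h(s_j)\le\theta_j\quad(0\le j\le L),\qquad h(s_j)\ge\theta_j/2\quad(j_0<j<L).
\end{equation}

\paragraph{The labels.} At stage $j$ we use the alphabet $\{+1,-1\}\cup\{*_i:j<i\le L\}$. The label $*_i$ stands for a variable that will be decided at stage $i$. Define
$$\nu^j_v(\pm1)=\max\{\pm X_j(v),0\},\qquad
\nu^j_v(*_i)=\E_{t_j}\big[|X_i(v)|-|X_{i-1}(v)|\big].$$
These numbers are nonnegative because $|X_j(v)|$ is a submartingale. They sum to one because $|X_L(v)|=1$. By the properties of $\kappa$, each $\nu^j$ satisfies the hypothesis of Lemma~\ref{lem:step}.

Let $U_j$ be the random operation that replaces each label $*_j$ by an independent fair sign. The labels were chosen so that, at every variable,
\begin{equation}\label{eq:release}
\E_{t_{j-1}}\nu^j_v=U_j\nu^{j-1}_v.
\end{equation}
For the star labels this is the tower property. For the signs it follows from $\max\{\pm x,0\}=(|x|\pm x)/2$ and the martingale property.

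Let $Z$ be sampled from $\nu^j$, and let $T_v$ be the sign of $X_{j-1}(v)$, with $T_v=1$ at zero. By \eqref{eq:release}, $\Pr[Z_v\ne T_v]\le s_{j-1}(v)$. Also $\Pr[Z_v=*_i]\le s_{i-1}(v)$. Given $T$, we can describe $Z_v$ by saying whether it is $T_v$, $-T_v$, or a particular $*_i$. The first two outcomes each contribute at most $\eta(s_{j-1}(v))$ to the entropy of this description, using $-(1-q)\ln(1-q)\le q$ for the first. The outcome $*_i$ contributes at most $\eta(s_{i-1}(v))$. Therefore
\begin{equation}\label{eq:entropy}
H(Z\mid T)\le2n\sum_{i\ge j-1}h(s_i)\le8\theta_jn.
\end{equation}

\paragraph{The costs.} Fix constants $\lambda_1,\ldots,\lambda_L>0$. Let $f_L(c,z)$ indicate that $z$ violates $c$, and define backwards
$$f_{j-1}(c,z)=\E_{U_j}\,\frac{1-\exp(-\lambda_jf_j(c,U_jz))}{\lambda_j}.$$
Let $u(c,z)$ be the probability that $c$ is violated when all stars in $z$ become fair signs. Let $N_i$ count the variables of the scope whose label is $*_l$ for some $l>i$. We claim that, for stage-$j$ labelings,
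\begin{equation}\label{eq:sandwich}
u(c,z)\prod_{i=j+1}^L\big(1-\lambda_i2^{-N_i}\big)_+\ \le\ f_j(c,z)\ \le\ u(c,z)\ \le\ 2^{-N_j}.
\end{equation}
The last inequality is immediate. The others follow by backward induction from three facts: $x(1-\lambda x)_+\le(1-e^{-\lambda x})/\lambda\le x$ for $x\ge0$; the operation $U_j$ preserves the mean of $u$; and $U_j$ leaves $N_i$ unchanged for $i\ge j$.

Set $\Phi_j=\E\sum_{c\in F}f_j(c,\nu^j)$. Then $\Phi_L$ is the expected number of clauses that the algorithm violates. Lemma~\ref{lem:step} with $a=t_{j-1}$, together with \eqref{eq:release} and \eqref{eq:entropy}, gives
$$\Phi_j\ge\Phi_{j-1}-8\theta_jn/\lambda_j-o(n).$$
At the other end, $\nu^{j_0}$ does not depend on $F$. Averaging over the signs of a clause turns $u$ into $p$, so \eqref{eq:sandwich} gives
$$\Phi_{j_0}\ge pm\Big(1-\sum_{j>j_0}\E\min\{1,\lambda_j2^{-N_j}\}\Big).$$
Under $\nu^{j_0}$, the variable $v$ has a label $*_l$ with $l>j$ with probability $s_j(v)$. We have proved the following.

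\begin{lemma}\label{lem:master}
Mark each variable $v$ independently with probability $s_j(v)$, and let $N_j$ be the number of marked variables in a random scope. For any constants $\lambda_j>0$,
$$\frac{\E[\mathrm{gain}]}n\le\sum_{j=j_0+1}^L\Big(\Delta\,\E\min\{1,\lambda_j2^{-N_j}\}+\frac{8\theta_j}{\lambda_j}\Big)+o(1).$$
\end{lemma}

For a profile $s$, define $\xi(s)=\E\prod_i(1-s(v_i)/2)$, so that $\E2^{-N_j}=\xi(s_j)$. Suppose that $\xi(s_j)\le b_j$ for $j_0<j<L$, where $b_1,\ldots,b_{L-1}>0$ do not depend on $n$. Taking $b_L=1$ and $\lambda_j=\sqrt{\theta_j/(\Delta b_j)}$ gives
\begin{equation}\label{eq:sum}
\frac{\E[\mathrm{gain}]}n\le9\sqrt\Delta\,\Big(\sqrt{\theta_L}+\sum_{j=1}^{L-1}\sqrt{\theta_jb_j}\Big)+o(1).
\end{equation}

\subsection{The Bounds for Pairwise Uniform Scopes}

It remains to show that a profile with much entropy leaves most clauses with many undecided variables. This is Chebyshev's inequality, as in two-point sampling \cite{CG}, applied to a suitable truncation of the profile.

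\begin{lemma}\label{lem:cheb}
If $h=h(s)\ge2/k$, then $\displaystyle \xi(s)\le\frac{16}{kh}+\exp\Big(-\frac{kh}{16\ln k}\Big)$.
\end{lemma}

\begin{proof}
Let $B(\tau)$ be the average of $\min\{s(v),\tau\}$. Since $\eta(u)=\int_0^1\min\{u,\tau\}\,d\tau/\tau$ and $B(\tau)\le\tau$,
$$\int_{1/k}^1B(\tau)\frac{d\tau}\tau\ \ge\ h-\frac1k\ \ge\ \frac h2\ >\ \int_{1/k}^1\frac h4\Big(\tau+\frac1{\ln k}\Big)\frac{d\tau}\tau.$$
So some $\tau$ has $B=B(\tau)\ge\frac h4(\tau+1/\ln k)$. The sum $\sum_i\min\{s(v_i),\tau\}$ has mean $kB$. Its terms have nonpositive covariances, by pairwise uniformity, so its variance is at most $k\tau B$. It is therefore at least $kB/2$, except with probability at most $4\tau/(kB)\le16/(kh)$. When it is at least $kB/2$, the product defining $\xi$ is at most $e^{-kB/4}$.
\end{proof}

By \eqref{eq:levels} and Lemma~\ref{lem:cheb}, we may take $b_j=32/(k\theta_j)+\exp(-2^{L-j}/32)$. Then
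\begin{equation}\label{eq:term}
\sqrt{\theta_jb_j}\le\sqrt{32/k}+\sqrt{\theta_L}\;2^{(L-j)/2}\exp(-2^{L-j}/64).
\end{equation}
The second terms sum to $O(\sqrt{\theta_L})=O(\sqrt{\ln k/k})$, and there are $O(\ln k)$ stages. So \eqref{eq:sum} completes the AP case of Theorem~\ref{thm:main}.

\begin{corollary}
For $k\ge k_0$, every pairwise uniform scope distribution and every $\Delta>0$, we have $\Gamma=O(\sqrt{\Delta/k}\,\ln k)$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
The tangent bound $\eta(u)\le u\ln k+1/k$ and \eqref{eq:levels} give
\begin{equation}\label{eq:mean}
\E N_j=k\bar s_j\ge\frac{k\theta_j}{4\ln k}\ge2^{L-j-2}\qquad(j_0<j<L).
\end{equation}
By pairwise uniformity, the variance of $N_j$ is at most its mean. Writing $i=L-j$, we get $\Pr[N_j<2^{i-3}]\le16\cdot2^{-i}$. In Lemma~\ref{lem:master}, take $\lambda_j=1/32$ for $i\le7$ and $\lambda_j=2^{2^{i-3}-i}$ for $i\ge8$. Then
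$$\sum_j\E\min\{1,\lambda_j2^{-N_j}\}\le\frac8{32}+\sum_{i\ge8}17\cdot2^{-i}<\frac12,\qquad\sum_j\frac{\theta_j}{\lambda_j}=O(\theta_L).$$
Hence $\Gamma\le\Delta/2+O(\ln k/k)$. The same bound follows for NAE-SAT, where both $\Delta$ and the bound on the gain double. For a large enough $C$, this is at most $3\Delta/4$.
\end{proof}

\subsection{Remarks on the Result}

The labels $*_i$ compare an arbitrary stable algorithm with a procedure that decides its variables in a random order chosen in advance. This is why a greedy rule can be optimal up to a constant factor. The two sides meet at Chebyshev's inequality. A pairwise uniform scope misses a set of density $\rho$ with probability $O(1/(k\rho))$, and Lemma~\ref{lem:own} shows that progressions miss an interval that often, for all $1/k\le\rho\le1/4$.

\section{Fourth Moment Argument for Quadratic Progressions}

\subsection{Improving on Chebyshev's Inequality}

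To remove the extra factor, we need a better tail bound at most of the stages. Four-wise independence would supply one. Quadratic progressions are only three-wise independent, but their fourth moments turn out to be nearly as good. We use a theorem of Walsh \cite{W}: an irreducible projective plane curve of degree $d$ over $\mathbb Q$ has at most $C_dN^{2/d}$ rational points of height at most $N$, where $C_d$ depends only on $d$. We need only $d=2$.

\begin{lemma}\label{lem:fourth}
In the standard and quadratic models, for large $n$, every profile with $\mu=k\bar s\ge1/2$ satisfies $\xi(s)=O(\ln k/\mu^2)$.
\end{lemma}

\begin{proof}
We may drop the conditioning on distinct variables, which changes $\xi$ by $O(k^2/n)$. Put $g=s-\bar s$ and $Y=\sum_ig(v_i)$. Since $\xi(s)\le\Pr[|Y|\ge\mu/2]+e^{-\mu/4}$, it suffices to show that $\E Y^4=O(\mu^2\ln k)$. By three-wise independence, the terms of $\E Y^4$ with at most three distinct indices total at most $\mu+3\mu^2$. In the standard model the other terms vanish.

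In the quadratic model, fix indices $i_1<i_2<i_3<i_4$. The corresponding four variables are uniform on the hyperplane $\sum_l\gamma_lv_{i_l}=0$, where $\gamma_l=\prod_{l'\ne l}(i_l-i_{l'})^{-1}$. Use Fourier coefficients normalized so that $\sum_x|\hat g(x)|^2$ is the average of $g^2$, which is at most $\bar s$. For $R\in\Z_n\setminus\{0\}$, put $w(R)=\sum_x|\hat g(x)|^2|\hat g(Rx)|^2$. Then
$$\Big|\E\prod_lg(v_{i_l})\Big|=\Big|\sum_{x\in\Z_n}\prod_l\hat g(\gamma_lx)\Big|\le\frac{w(\gamma_1/\gamma_2)+w(\gamma_4/\gamma_3)}2.$$
Because $\hat g(0)=0$, we have $\sum_Rw(R)\le\bar s^2$. So it is enough to show that each value of $\gamma_1/\gamma_2$ arises from $O(k^2\ln k)$ quadruples of indices. Reflecting the indices gives the same count for $\gamma_4/\gamma_3$.

Write $x=i_2-i_1$, $y=i_3-i_2$ and $z=i_4-i_2$. Then
$$-\gamma_1/\gamma_2=\frac{yz}{(x+y)(x+z)}.$$
This is a rational number $R\in(0,1)$ with numerator and denominator at most $k^2$. For large $n$, distinct such rationals are distinct modulo $n$. For fixed $R$, the equation is equivalent to
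$$\big((1-R)y-Rx\big)\big((1-R)z-Rx\big)=Rx^2,$$
which is a nonsingular conic. By Walsh's theorem, it has $O(k/e)$ solutions in $\{1,\ldots,k\}^3$ with greatest common divisor $e$, uniformly in $R$. Summing over $e\le k$ and over the at most $k$ choices of $i_1$ gives $O(k^2\ln k)$.
\end{proof}

We now apply \eqref{eq:sum} again. There are $O(\ln\ln k)$ stages with $\theta_j\le\ln^3k/k$. For these we keep \eqref{eq:term}, and they contribute $O(\sqrt{\ln k/k})$ to the sum. For the other stages, Lemma~\ref{lem:fourth} and \eqref{eq:mean} allow $b_j=O(\ln^3k/(k\theta_j)^2)$. Their terms $\sqrt{\theta_jb_j}$ form a geometric series with sum $O(1/\sqrt k)$.

\begin{corollary}
In the standard and quadratic models, $\Gamma=O(\sqrt{\Delta\ln k/k})$ for $k\ge k_0$ and every $\Delta>0$.
\end{corollary}

\subsection{Remarks on the Result}

This order is attained by flipping about $n/k$ variables whose flips are unusually profitable, in the spirit of \cite{CO}. That algorithm uses no arithmetic structure. Its analysis, which completes the proof of Theorem~\ref{thm:main}, is in the appendix.

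\section{Conclusion}

For large $k$, choosing clauses by double hashing multiplies the best gain of a stable algorithm by $\Theta(\sqrt{\ln k})$, at every constant density $\Delta\ge k^{-1/2}$. Experiments on AP formulas can therefore overstate how well an optimization algorithm does on standard ones, even when the algorithm does nothing more than visit the variables in numerical order. A third random number per clause removes the effect, up to a constant factor. It would be interesting to know whether the quadratic and standard models have the same leading constant, and whether intervals give the best order in which to process an AP formula.

\section*{Appendix}

\begin{lemma}
For $k\ge k_0$, $\Delta\ge k^{-1/2}$ and any pairwise uniform scope distribution, there is a stable linear-time algorithm with expected gain $\Omega(n\sqrt{\Delta\ln k/k})$ for large $n$, for both SAT and NAE-SAT.
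\end{lemma}

\begin{proof}
Put $\Lambda=kr2^{-k}$, which is $k\Delta$ or $k\Delta/2$. For large $k$ we have $\Lambda\ge\ln k$. Let $D$ be the difference of two independent Poisson variables of mean $\Lambda$, and let $G(t)=\Pr[D\ge t]$. Let $t^*$ be the least integer with $G(t^*)<1/k$. A Chernoff bound gives $t^*=O(\sqrt{\Lambda\ln k})$. Since $G(0)\ge1/2$, some $1\le t\le t^*$ has $G(t)/G(t-1)\le(2/k)^{1/t^*}$. For this $t$,
$$G(t-1)\ge1/k,\qquad 1-G(t)/G(t-1)=\Omega\big(\sqrt{\ln k/\Lambda}\big).$$

Start from the all-true assignment. The \emph{score} of $v$ is the number of clauses containing $v$ with no true literal, minus the number in which $v$ supplies the only true literal. Simultaneously flip each variable of score at least $t$, independently with probability $\zeta=1/(kG(t-1))$. Resampling one clause changes at most $2k$ scores, so the algorithm is stable.

Condition on one clause. Any other clause contains a given one of its variables with probability $k/n$, and contains two of them with probability $O(k^4/n^2)$. So the contributions of the other clauses to its $k$ scores converge to independent copies of $D$. In the limit its variables flip independently, with probability
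$$q_+=\zeta G(t-1)=1/k,\qquad q_0=\zeta G(t),\qquad\text{or}\qquad q_-=\zeta G(t+1),$$
according as the clause itself contributes $+1$, $0$ or $-1$ to the score.

If every probability were $q_0$, the final truth values of the literals would be uniform. Only initial patterns with zero or one true literal depart from this. The probability of ending with all literals false is therefore below $2^{-k}$ by
$$2^{-k}\big[(1-q_0)^k-(1-q_+)^k+k(q_0-q_-)(1-q_0)^{k-1}\big]\ge2^{-k}k(q_+-q_-)(1-q_+)^{k-1}.$$
The probability of ending with all literals true exceeds $2^{-k}$ by
$$2^{-k}\big[q_+^k-q_0^k+k(q_0-q_-)q_0^{k-1}\big]\le2^{-k}k(q_+-q_-)q_+^{k-1}.$$
Now $(1-1/k)^{k-1}-k^{1-k}\ge1/4$, and $k(q_+-q_-)\ge1-G(t)/G(t-1)$. For either problem, the expected gain is thus $\Omega\big(nr2^{-k}\sqrt{\ln k/\Lambda}\big)=\Omega\big(n\sqrt{\Delta\ln k/k}\big)$.
\end{proof}

\end{document}
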